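# Shortest Covering Runs in 1-VASS with Disequality Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider paths in an integer-weighted graph whose accumulated weight must stay non-negative and must avoid, at each vertex, an explicitly listed set of values. All numbers are written in binary. These paths are the runs of a one-dimensional vector addition system with states (1-VASS) with disequality tests. Whether such a path joins two given vertices is known to be decidable in polynomial time, although it may need exponentially many edges. We show that a path with the *fewest* edges can be computed, in compressed form, in polynomial time. Thus coverability within a deadline given in binary is in P. The proof rests on a structure theorem: the tests destroy the monotonicity of the distance to the target, but at states where the counter can be pumped they do so only in polynomially many residue classes and at polynomially many further points. For long runs the tests do matter. Deciding whether some covering run has at least a given length is in P without tests and is NP-hard with a single test.

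## 1 Introduction

This paper is about a shortest-path problem in integer-weighted graphs. A path is allowed if its accumulated weight never becomes negative and never equals one of the values forbidden at the current vertex. We show that an allowed path with the fewest edges between two given vertices can be found in polynomial time, when the weights and the explicitly listed forbidden values are in binary. The optimum can be exponentially large, so the path is returned as a product of short paths and powers of short cycles.

In the terminology of counter machines, the graph is a 1-VASS with disequality tests, and the existence of an allowed path is the *coverability* problem. The complexity of this problem depends on the available tests. It is NP-complete with equality tests [6] and PSPACE-complete with inequality tests [5]. Almagor, Cohen, Pérez, Shirmohammadi and Worrell [2] proved that it is in P with disequality tests and in NC² without tests. Shakiba, Sinclair-Banks and Zetzsche [8] improved the second bound to AC¹. Chistikov, Leroux, Sinclair-Banks and Waldburger [4] showed that reachability of a given configuration, with disequality tests, is in coNP^NP.

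Less has been said about the lengths of runs. For unit updates and zero tests, shortest runs between configurations with counter zero have quadratic length [3]. For binary updates and no tests, Almagor, Boker, Hofman and Totzke [1] rearrange the cycles of a run while preserving its length. They deduce that the existence of a covering run of a given binary length is in NP. A deadline can also be viewed as a second counter with unit updates. Coverability with one binary and one unary counter, again without tests, is shown to be in NP in [7]. With disequality tests, the closest result is [2, Proposition 18]. It decides in polynomial time whether a target set can be reached within $L$ steps, for $L$ in *unary*. We know of no previous treatment of binary $L$ in this model.

Our main result, Theorem 16, computes the exact distance to the target. It contains the polynomial-time bound for coverability of [2], which the proof does not assume. Two difficulties arise that are absent from the existence problem. First, reaching a cycle that can be iterated forever no longer settles the matter, since a shortest run may have to leave it for a faster cycle, and must do so at the right moment. Second, exchanging a slow cycle for a fast one shifts the rest of the run. That remainder is exponentially long, so exponentially many shifts may collide with a test.

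We overcome both difficulties by proving that the distance is *almost monotone* in the counter (Theorem 9). At a state where the counter can be pumped, a larger counter value is at least as close to the target, outside polynomially many residue classes and polynomially many single values. This allows us to rearrange a short prefix of a run without inspecting its remainder.

We borrow several tools. Chains, the shortening of paths without positive cycles, and the pruning of counter values by residue class come from [2]. Using short cycles in place of simple ones follows [4]. Rotating a cycle to its lowest point and exchanging cycles of equal total length appear in [1].

We complement the main result by considering long runs (Theorem 17). Deciding whether there is a covering run of length at least $L$ takes polynomial time without tests, and one disequality test makes it NP-hard.

## 2 Definitions

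We write $\mathbb N=\{0,1,2,\dots\}$.

**1-VASS with Disequality Tests.** A *1-VASS with disequality tests* is a triple $\mathcal V=(Q,\Delta,F)$ of finite sets: the *states* $Q$, the *transitions* $\Delta\subseteq Q\times\mathbb Z\times Q$, and the *forbidden configurations* $F\subseteq Q\times\mathbb N$. The set $F$ is listed explicitly, and all numbers are in binary. This is the model of [2], with parallel transitions permitted.

A *path* $\pi$ is a finite sequence of consecutive transitions. Its length $|\pi|$ is the number of transitions, and $\operatorname{weight}(\pi)$ is the sum of their weights. We write $\operatorname{drop}(\pi)$ for minus the least weight of a prefix, including the empty prefix. A *cycle* is a path that ends where it starts.

A *configuration* is a pair $(q,x)\in Q\times\mathbb N$. A path $\pi$ from $q$ *lifts to a run* from $(q,x)$ if $x\ge\operatorname{drop}(\pi)$. The run is the sequence of configurations obtained by adding the weights in turn, and its length is $|\pi|$. It is *valid* if it avoids $F$. Runs need not be valid unless we say so. Let $\operatorname{hit}(\pi)$ be the set of integers $x$ such that following $\pi$ from the value $x$ meets $F$. Then
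$$|\operatorname{hit}(\pi)|\le |F|\,(|\pi|+1).$$

**The Shortest Run Problem.** Fix a target state $t$. Let $d(c)$ be the least length of a valid run from the configuration $c$ to the state $t$. Let $D(c)$ be the least length of any run from $c$ to $t$. Either may be $\infty$. We have $D\le d$, and $D(q,x)$ is non-increasing in $x$. The *Shortest Run Problem* asks, given $\mathcal V$, $t$ and $c$, for $d(c)$ and a valid run attaining it.

We may assume that $t$ has no forbidden configurations, and that its only outgoing transition is a self-loop whose weight is positive and exceeds all other weights. To arrange this, join the old target to a new one by a transition of weight zero. All distances increase by one.

## 3 Shortest Runs in 1-VASS with Disequality Tests

Fix $\mathcal V$ and $t$, and put
$$n=|Q|,\qquad k=\max(1,|F|),\qquad \kappa=k(n+1).$$
A quantity is *polynomially bounded* if it is given by a fixed polynomial in $n$ and $k$. In particular, it does not depend on the weights.

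**Example 1.** Let $m\ge2$. Apart from the self-loop on $t$, take the transitions
$$(s,m,s'),\quad(s',0,s),\quad(s,0,p),\quad(p,m,p),\quad(p,-2m^2,t),$$
and let $F=\{(p,m^2)\}$. From $(s,1)$ it is best to move to $p$ at once, so $d(s,1)=2m+2$. From a multiple of $m$, one must iterate the slower cycle on $s$ until the counter exceeds $m^2$. Hence, for $0\le j\le m+1$,
$$d(s,jm)=3m+3-2j,\qquad D(s,jm)=2m+2-j.$$
So one test can delay a run by an amount exponential in the input size. Moreover, exponentially many configurations above $(s,1)$ are further from the target than $(s,1)$.

In Section 3.1 we choose the cycles to be iterated. In Section 3.2 we show that large delays occur in only a few residue classes. Section 3.3 proves that $d$ is almost monotone, and Section 3.4 gives the algorithm.

### 3.1 Loops, Residue Classes and Chains

A *loop* on $q$ is a cycle on $q$ with length at most $n$, positive weight and drop zero. Let $Q_+$ be the set of states that have a loop. For $q\in Q_+$, fix a loop $\gamma_q$ with the largest ratio of weight to length. Write $W_q$ for its weight, $\ell_q$ for its length, and $\mu_q=W_q/\ell_q$. For $q\notin Q_+$ put $\mu_q=0$. These data are computable in polynomial time: starting from $(q,0)$, record the largest value reachable at each state by a run of each length up to $n$.

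Order $Q_+$ linearly by $\mu_q$, breaking ties arbitrarily, and call later states *faster*. The fastest state is $t$.

**Lemma 2.**

1. If every state $q$ on a cycle $\theta$ has $\mu_q\le\mu$, then $\operatorname{weight}(\theta)\le\mu|\theta|$.
2. If $p,q\in Q_+$ and $\mu_p\ge\mu_q$, then $W_q\le nW_p$.
3. For $1\le\ell\le n$, every path of length $n^2$ has an infix that is a non-empty cycle of length divisible by $\ell$.

*Proof.* For Item 1, decompose $\theta$ into simple cycles. A simple cycle of positive weight becomes a loop when rotated to start at the end of a least-weight prefix. For Item 2, $W_q\le n\mu_q\le n\mu_p\le nW_p$. For Item 3, two of the $n^2+1$ positions have the same state and are congruent modulo $\ell$. ∎

A *class* of $q\in Q_+$ is a residue class modulo $W_q$. To *climb* is to iterate $\gamma_q$, possibly zero times. The non-negative elements of $\operatorname{hit}(\gamma_q)$ are the *stops* of $q$. There are at most $\kappa$ of them.

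For $x\le y$ in one class, $(q,x)$ and $(q,y)$ lie in the same *chain* if none of $x,x+W_q,\dots,y-W_q$ is a stop. When $x<y$, this says that the climb from $x$ to $y$ is valid. Each class splits into at most $\kappa+1$ chains.

### 3.2 Bounding the Delay

Call $c$ *delayed* if $D(c)<d(c)$. If $D(q,y)$ is finite, the *slack* of $(q,y)$ is $y-y_0$, where $y_0$ is least with $D(q,y_0)=D(q,y)$. Configurations of slack zero are *minimal*.

We use the following observation twice.

> (∗) If $(q,y)$ is minimal and $y>0$, then the next configuration on any run of length $D(q,y)$ from $(q,y)$ to $t$ is minimal.

Indeed, otherwise the same first transition would give $D(q,y-1)\le D(q,y)$.

**Lemma 3.** There is a set of at most $\kappa$ numbers that contains the slack of every delayed configuration.

*Proof.* For each state $r$ with $D(r,0)$ finite, fix a path $\pi_r$ that attains $D(r,0)$. Let $(q,y)$ be delayed, with slack $\delta$. Follow a run of length $D(q,y)$ from $(q,y-\delta)$ to $t$ until the counter is first zero, say at $(r,0)$, and then continue along $\pi_r$. By (∗), all configurations up to $(r,0)$ are minimal. The value zero does occur, since $(t,0)$ is the only minimal configuration at $t$.

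Raise this run by $\delta$. The result is a run of length $D(q,y)$ from $(q,y)$ to $t$. Along both runs $D$ decreases by one at each step, so corresponding configurations have the same value of $D$. Since $(q,y)$ is delayed, the raised run meets some $f\in F$.

If this happens no later than at $(r,\delta)$, then $\delta$ is the slack of $f$. Otherwise it happens after exactly $D(r,0)-D(f)$ steps of $\pi_r$, so $\delta$ is determined by $r$ and $f$. This leaves at most $k+nk$ possibilities. ∎

The minimal configurations themselves are periodic, in the following sense. The proof is in Appendix A.

**Lemma 4.** For $q\in Q_+$, the values $y$ with $(q,y)$ minimal are covered by at most $2n^5+1$ sets of the form $a+W_p\mathbb Z$, where $p\in Q_+$ and $\mu_p\ge\mu_q$.

Put
$$M_0=\kappa(2n^5+1),\qquad E_0=nM_0,\qquad K=\kappa+nM_0^2 .$$
A class of $q$ is *ordinary* if it contains no stop and all its members $y\in\mathbb N$ satisfy $d(q,y)\le D(q,y)+E_0$. Otherwise it is *exceptional*. We apply the same words to the members of the class. All classes of $t$ are ordinary. In Example 1, with $W_s=m$ and $m$ large, the class of $0$ at $s$ is exceptional although it contains no stop.

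**Proposition 5.** Every $q\in Q_+$ has at most $K$ exceptional classes.

*Proof.* At most $\kappa$ classes contain a stop. Suppose that the class of $y$ contains none and that $d(q,y)>D(q,y)+E_0$. Then $(q,y+iW_q)$ is delayed for every $0\le i\le M_0$, since otherwise climbing to it would give $d(q,y)\le nM_0+D(q,y)$.

By Lemmas 3 and 4, the delayed values at $q$ are covered by a fixed family of at most $M_0$ sets $a+W_p\mathbb Z$ with $\mu_p\ge\mu_q$. One of these sets contains two of the values $y+iW_q$. Thus $W_p$ divides $jW_q$ for some $1\le j\le M_0$. With $g=\gcd(W_p,W_q)$ we get $W_p/g\le M_0$, and so $W_q/g\le nM_0$ by Lemma 2(2).

This set meets exactly $W_q/g$ classes of $q$, including the class of $y$. Hence there are at most $M_0\cdot nM_0$ possibilities for that class. ∎

### 3.3 The Structure of the Distance Function

It remains to understand $d$ inside the exceptional classes. We need a lemma on avoiding residues, proved in Appendix B. Its second item adapts [2, Proposition 10]. Put $\nu=n(K+1)+1$.

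**Lemma 6.** Let $A$ be a union of at most $K$ residue classes modulo some $W\ge1$, and let $x'\notin A$.

1. For $u\ge1$, any $K+1$ consecutive terms of $x'+u\mathbb Z$ include one outside $A$.
2. Suppose that a run from $c$ to $(q',x')$ has no internal state in $Q_+$. Then some run, no longer than this one and of length at most $\nu$, leads from $c$ to a configuration $(q',x'')$ with $x''\ge x'$ and $x''\notin A$.

The following proposition is the central technical step. It gives a form of monotonicity with an additive error, which we remove afterwards.

**Proposition 7.** There are polynomially bounded $J$ and $E$ with the following property. If $d(q,x)$ is finite and $u\ge1$, then any $J$ consecutive terms of $x+u\mathbb N$ include a value $y$ with $d(q,y)\le d(q,x)+E$.

The idea is to shadow a shortest run from above, skipping the parts between two visits to the same chain. The shadow either escapes to an ordinary class or finds itself in a chain below a later point of the run. In the second case it can climb freely, because it would rejoin the run before meeting a stop.

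Fix a shortest valid run $c_0,\dots,c_T$ from $(q,x)$ to $t$, with $c_i=(q_i,x_i)$. Let $T'$ be the first index such that $q_{T'}\in Q_+$ and $x_{T'}$ is ordinary, and put $I=\{i\le T':q_i\in Q_+\}$. By Proposition 5, the configurations $c_i$ with $i\in I$ lie in at most
$$M=nK(\kappa+1)+1$$
chains. For $i\in I$, let $\operatorname{last}(i)$ be the largest $j\in I$ such that $c_j$ is in the chain of $c_i$.

An *itinerary* from an index $j_0\le T'$ is a sequence of $m\le2M$ *stages* $(i_1,j_1),\dots,(i_m,j_m)\in I^2$ such that:

- $i_h\le j_h$, and $c_{i_h}$ and $c_{j_h}$ lie in the same chain;
- $i_1=\min\{i\in I:i\ge j_0\}$, and $i_{h+1}=\min\{i\in I:i>j_h\}$ for $1\le h<m$;
- $i_m=j_m=T'$.

Write $p_h=q_{i_h}$. A value is *acceptable at stage $h$* if its class at $p_h$ is ordinary or contains $x_{i_h}$. At most $K$ classes are not acceptable.

For $0\le h<m$, Lemma 6(2) gives a path $\sigma_h$ of length at most $\nu$. It lifts to a run from $c_{j_h}$ to the state $p_{h+1}$, and the final value is at least $x_{i_{h+1}}$ and acceptable at stage $h+1$. If $i_1=j_0$, then $\sigma_0$ is empty. Put $e_h=\operatorname{weight}(\sigma_0\cdots\sigma_{h-1})$.

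**Lemma 8.** There are polynomially bounded $J$ and $E_1$ with the following property. Take an itinerary from $j_0$, an integer $u\ge1$, and a set $Y$ of $J$ consecutive terms of $x_{j_0}+u\mathbb N$. Then for some $y\in Y$ and some stage $h$, a valid run of length at most $E_1$ leads from $(q_{j_0},y)$ to a configuration $(p_h,v)$ with $v\ge\max(x_{i_h},y+e_h)$, such that

- (a) $v$ is ordinary, or
- (b) $v\equiv x_{i_h}\pmod{W_{p_h}}$ and $v<x_{j_h}$.

*Proof.* The paths $\sigma_h$ and $\gamma_{p_h}$ have at most $S=2M(\nu+n+2)$ positions in total, endpoints included. Put
$$\Theta=kS+K+1,\qquad R=2MK\Theta,$$
$$J=(K+1)\bigl(kS(R+1)+1\bigr)+R+\Theta,\qquad E_1=S+2MKn .$$
Call stage $h$ *wide* if $W_{p_h}>\Theta u$. Let $y^*$ be the least of the $\Theta$ largest elements of $Y$.

**Case (i):** there is a wide stage, and the first one, $h^*$, satisfies $y^*+e_h\ge x_{j_h}$ for all $1\le h<h^*$.

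The path $\sigma_0\cdots\sigma_{h^*-1}$ then lifts to a run from each of the $\Theta$ largest elements of $Y$. The final values are at least $x_{i_{h^*}}$. They lie in distinct classes, because the stage is wide. At most $kS$ of these runs are invalid, and at most $K$ end in an exceptional class. Any remaining run satisfies (a).

**Case (ii):** otherwise.

Take $y\in Y$ with $y\le y^*-Ru$ such that $y+e_1$ is acceptable at stage 1. By Lemma 6(1), there are more than $kS(R+1)$ such $y$. We build a run from $y$, ignoring $F$ for now.

First follow $\sigma_0$. We maintain that the value $v$ on arrival at stage $h$ is acceptable and at least $\max(x_{i_h},y+e_h)$. If (a) or (b) holds, halt. Otherwise $v\in x_{j_h}+W_{p_h}\mathbb N$. Apply Lemma 6(1) to the progression $x_{j_h}+\operatorname{weight}(\sigma_h)+W_{p_h}\mathbb Z$. It shows that we can climb at most $K$ times and then follow $\sigma_h$, arriving with a value that is acceptable at stage $h+1$. This preserves the invariant. The process halts by stage $m$, where all acceptable values are ordinary. The run has length at most $E_1$.

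Climbs at stages that are not wide add at most $Ru$ in total. The process never climbs at a wide stage. Indeed, if $h^*$ is the first wide stage, then $y^*+e_h<x_{j_h}$ for some $h<h^*$. If the process reaches this stage $h$, its value is at most $y+e_h+Ru<x_{j_h}$, and it halts.

Consequently, for each of the at most $S$ positions there is a constant $e$, independent of $y$, such that all values taken at that position lie in $[y+e,\,y+e+Ru]$. A given position and a given forbidden configuration therefore rule out at most $R+1$ elements of $Y$. So one of our choices of $y$ gives a valid run. ∎

*Proof of Proposition 7.* Take $J$, $E_1$ and $S$ as above, and put $E_2=(J+1)n+E_1+S+E_0$. For $i\in I$ define
$$\Phi(i)=n\cdot\bigl|\{\operatorname{last}(j):j\in I,\ \operatorname{last}(j)\ge i\}\bigr|+\bigl|\{p\in Q_+:p\text{ is faster than }q_i\}\bigr| .$$
Then $1\le\Phi(i)\le n(M+1)$. We prove the following by induction on $\Phi(i)$.

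> **Claim.** If $i\in I$, $v\equiv x_i\pmod{W_{q_i}}$ and $x_i\le v<x_{\operatorname{last}(i)}$, then $d(q_i,v)\le T-i+\Phi(i)E_2$.

Write $W,\ell,\mu$ for the parameters of $\gamma_{q_i}$. The hypothesis implies $\operatorname{last}(i)>i$, and it places $(q_i,v)$ in the chain of $c_i$. Let $i'>i$ be the least index in $I$ such that $q_{i'}$ is faster than $q_i$ or $i'=\operatorname{last}(i)$. Put $N=\lceil(i'-i)/\ell\rceil$. Climbing at most $N+J$ times takes at most $i'-i+(J+1)n$ steps.

If $x_{\operatorname{last}(i)}\le v+(N+J)W$, climb to $c_{\operatorname{last}(i)}$ and follow the original run. As $\operatorname{last}(i)\ge i'$, the claim follows.

Otherwise, every element of $Y=\{v+(N+j)W:0\le j<J\}$ can be reached by a valid climb. Define an itinerary from $i$ as follows.

- While $i_h<i'$, let $j_h$ be the last index below $i'$ in the chain of $c_{i_h}$. Call these stages *early*.
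- The first stage that is not early has $i_h=i'$. From there on, take $j_h=\operatorname{last}(i_h)$.

Neither part repeats a chain, so there are at most $2M$ stages.

The early stages skip disjoint cycles of the run that lie within the indices $[i,i')$. No state there is faster than $q_i$. By Lemma 2(1), any collection of these cycles has total weight at most $\mu(i'-i)\le NW$. We also have $e_1=0$ and $\operatorname{weight}(\sigma_g)\ge x_{i_{g+1}}-x_{j_g}$. Hence, for every $y\in Y$ and every early stage $h$,
$$y+e_h-x_{j_h}\ \ge\ y-x_i-\sum_{g=1}^{h}(x_{j_g}-x_{i_g})\ \ge\ 0. \tag{1}$$

Apply Lemma 8 with $u=W$. It yields a configuration $c'=(p_h,v')$ that is reached from $(q_i,v)$ by a valid run of length at most $i'-i+(J+1)n+E_1$.

Suppose that (a) holds. If $h$ is not early, then $D(c')\le T-i_h\le T-i'$. If $h$ is early, then by (1) the paths $\sigma_h,\sigma_{h+1},\dots$ give a run of length at most $S$ from $c'$ to the state $q_{i'}$, with final value at least $x_{i'}$. In both cases $d(c')\le D(c')+E_0\le T-i'+S+E_0$, and the claim follows.

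Suppose that (b) holds. By (1), stage $h$ is not early. So $i_h\ge i'$ and $x_{i_h}\le v'<x_{\operatorname{last}(i_h)}$. We check that $\Phi(i_h)<\Phi(i)$.

- If $i_h=i'$, then $i'\ne\operatorname{last}(i')$, so $i'\ne\operatorname{last}(i)$ and $q_{i'}$ is faster than $q_i$. The second term of $\Phi$ decreases, and the first does not increase.
- If $i_h>i'$, then $i\le\operatorname{last}(i')<i_h$. The first term decreases by at least $n$, and the second increases by less than $n$.

By induction, $d(c')\le T-i'+(\Phi(i)-1)E_2$. This completes the proof of the claim.

Finally, apply Lemma 8 to the $J$ given terms and to the itinerary from $0$ with $j_h=\operatorname{last}(i_h)$ throughout. In case (a), the configuration reached has distance at most $T+E_0$. In case (b), the claim applies to it. So $E=E_1+E_0+n(M+1)E_2$ suffices. ∎

We now remove the additive error. If many raised copies of one run fail, two of them fail at the same forbidden configuration at very different times. This exposes a shortcut that is long enough to pay for the error.

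An *$r$-punctured ray modulo $W$* is a set obtained from $\{y\in\mathbb Z:y\ge b\}$, for some $b$, by removing at most $r$ residue classes modulo $W$ and at most $r$ further points. These are the disequality objectives of [2]. For $q\in Q_+$ and $d(q,x)$ finite, define
$$O(q,x)=\{y\ge x:\ d(q,y)\le d(q,x),\text{ and the class of $y$ is ordinary or contains }x\}.$$

**Theorem 9.** There is a polynomially bounded $P$ such that, whenever $q\in Q_+$ and $d(q,x)$ is finite, $O(q,x)$ is a $P$-punctured ray modulo $W_q$ that contains $x$.

*Proof.* Put $T=d(q,x)$ and $W=W_q$. Call $y\ge x$ a *hole* if $d(q,y)>T$. By Proposition 5, it suffices to count the ordinary holes and the holes in the class of $x$.

An ordinary hole $y$ satisfies
$$D(q,y)\le D(q,x)\le T<d(q,y)\le D(q,y)+E_0 .$$
So it is delayed, and $D(q,y)$ takes one of $E_0$ values. Since $y$ is determined by $D(q,y)$ and its slack, Lemma 3 allows at most $\kappa E_0$ ordinary holes.

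Put $G=E+nJ$, and suppose that the class of $x$ has more than $(\kappa+1)J+kGJ$ holes. The *block* of a hole $y$ is $\{y+jW:0\le j<J\}$. Discard the at most $J$ holes below $x+JW$, and the at most $\kappa J$ holes whose block contains a stop. Taking every $J$-th remaining hole gives more than $kG$ pairwise disjoint blocks.

Let $(q_i,x_i)_{0\le i\le T}$ be a shortest valid run from $(q,x)$, with path $\pi$. This path lifts to a run from every member of every block, and the run from a hole is invalid. For each block, record the first time at which one of its members, following $\pi$, meets $F$. Record also a forbidden configuration met at that time.

Disjoint blocks cannot record the same configuration at the same time. Hence two blocks record the same configuration $f$ at times $i$ and $i'$ with $i'\ge i+G$. Let $y$ be the hole whose block records time $i$.

By the later block, $f=(q_{i'},x_{i'}+jW)$ for some $j\ge J$. After $i$ steps, the block of $y$ consists of $J$ values at the state $q_{i'}$, spaced $W$ apart and including the value of $f$. These are therefore $J$ consecutive terms of $x_{i'}+W\mathbb N$. By Proposition 7, one of them has distance at most $T-i'+E$. In particular it is not forbidden, so by the choice of $i$ the run leading to it is valid.

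From $(q,y)$, climb to the corresponding member of the block and follow this run. We obtain
$$d(q,y)\le nJ+i+(T-i'+E)\le T,$$
a contradiction. Thus $P=K+\kappa E_0+(\kappa+1)J+kGJ$ suffices. ∎

**Example 10.** In Example 1, with $W_s=m$ and $m$ large, $O(s,1)$ consists of the positive integers not divisible by $m$. The exponentially many holes above $(s,1)$ all lie in one class.

### 3.4 Computing a Shortest Run

The algorithm never computes the exceptional classes or the sets $O(c)$. It uses only the number $P$. Put $B=(2P+1)(P+1)$. We need three auxiliary lemmas, proved in Appendices C–E.

**Lemma 11.** Let $O$ be a $P$-punctured ray, let $x\in O$, and let $\varepsilon_1,\dots,\varepsilon_B\in\mathbb N$. Then $x+\varepsilon_i+\dots+\varepsilon_j\in O$ for some $1\le i\le j\le B$.

**Lemma 12.** There is a polynomially bounded $\Gamma$ such that any $\Gamma$ consecutive configurations of a shortest valid run to $t$ include one whose state is in $Q_+$.

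Put $H=n^2B+\Gamma$. An *objective* is a set $\{q'\}\times O$, where $q'\in Q_+$ and $O$ is a $P$-punctured ray modulo $W_{q'}$.

**Lemma 13.** The following can be computed in polynomial time.

1. For a configuration $c$, a set $\mathcal R_c$ of valid runs from $c$ with this property: if a valid run from $c$ of length $L\le2nH$ ends in an objective, then so does a run in $\mathcal R_c$ of length $L$.
2. For a state $q$, a set $\Pi_q$ of paths from $q$ to $Q_+$ with this property: for every $x\in\mathbb N$, if a run from $(q,x)$ of length $L\le H$ ends in an objective, then so does a run from $(q,x)$ of length $L$ whose path is in $\Pi_q$.

In both items the two runs end in the same objective. Item 2 ignores $F$, but it provides a single family for all starting values.

We can now identify the values at which a climb may have to end. The *anchors* of $q\in Q_+$ are the stops of $q$ together with the following numbers, for each $\pi\in\Pi_q$ with final state $q'$:

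- $\operatorname{drop}(\pi)$ and the elements of $\operatorname{hit}(\pi)$;
- $z+hW_{q'}-\operatorname{weight}(\pi)$, for each stop $z$ of $q'$ and each integer $h$ with $|h|\le nB$.

The anchors are computable in polynomial time. A configuration $(q,x)$ with $q\in Q_+$ is *critical* if $x$ is within $HW_q$ of an anchor of $q$.

When $d(c)$ is finite, a valid run from $c$ to $c'$ is *tight* if its length plus $d(c')$ equals $d(c)$. Prefixes and concatenations of tight runs are tight. We repeatedly use the following consequence of the definition of $O$.

> (∗∗) If a tight run from $c$ ends in $(q',x')$ with $q'\in Q_+$, then every valid run from $c$ of the same length that ends in $\{q'\}\times O(q',x')$ is tight.

By Theorem 9, $\{q'\}\times O(q',x')$ is an objective.

**Proposition 14.** Let $q\in Q_+\setminus\{t\}$ and let $d(q,x)$ be finite. Then from $(q,x)$ there is a tight climb to a critical configuration, or a tight run of length at most $2H$ to a state faster than $q$.

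*Proof.* Assume that no tight climb, including the empty one, ends in a critical configuration. Write $\gamma,W,\ell,\mu$ for the loop of $q$ and its parameters.

*Step 1: some tight run with path $\gamma^N\pi$, where $|\pi|\le H$, ends in a faster state.*

Take the longest tight climb, ending in $(q,z)$, and continue along a shortest valid run. Suppose that its next $H$ steps visit no faster state, and in particular do not visit $t$. By Lemma 12, after some $L\in[n^2B,H]$ of these steps it is at a configuration $(q',x')$ with $q'\in Q_+$.

By Lemma 2(3), the first $n^2B$ steps contain $B$ non-overlapping non-empty cycles $\theta_1,\dots,\theta_B$ whose lengths are divisible by $\ell$. By Lemma 2(1), the numbers $\varepsilon_g=\mu|\theta_g|-\operatorname{weight}(\theta_g)$ lie in $\mathbb N$. Lemma 11 gives $i\le j$ with $x'+\varepsilon_i+\dots+\varepsilon_j\in O(q',x')$.

Delete $\theta_i,\dots,\theta_j$ from the $L$ steps. Their total length is $N'\ell$ for some $1\le N'\le H$, and any collection of them has weight at most $N'W$. The remaining path therefore lifts to a run from $(q,z+N'W)$, with final value $x'+\varepsilon_i+\dots+\varepsilon_j$. By Lemma 13(2), some $\pi\in\Pi_q$ of length $L-N'\ell$ also lifts to a run from $(q,z+N'W)$ into $\{q'\}\times O(q',x')$.

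As $(q,z)$ is not critical, $[z,z+N'W]$ contains no anchor. Hence $\gamma^{N'}\pi$ gives a valid run of length $L$ from $(q,z)$. It is tight by (∗∗), which contradicts the maximality of the climb.

*Step 2: the least such $N$ is smaller than $nB$.*

Take a run as in Step 1 with $N$ least. Put $z=x+NW$, so that $(q,z)$ is not critical. By Lemma 13(2) and (∗∗), we may assume $\pi\in\Pi_q$; the replacement is valid because $z$ is not an anchor. Let the run end in $(q',y)$, and write $W'=W_{q'}$ and $\ell'=\ell_{q'}$.

Since $q'$ is faster than $q$, the integer $\varepsilon=\ell W'-\ell'W$ is non-negative. Lemma 11, with all terms equal to $\varepsilon$, gives $1\le j\le B$ with $y+j\varepsilon\in O(q',y)$.

Suppose that $N\ge nB$, and consider the path
$$\gamma^{N-j\ell'}\;\pi\;\gamma_{q'}^{\,j\ell}$$
from $(q,x)$. It has the same length as $\gamma^N\pi$, and its final value is $y+j\varepsilon$. We check that it gives a valid run.

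- The first climb is a prefix of the old one.
- The interval $[z-j\ell'W,z]$ contains no anchor, and $\operatorname{drop}(\pi)\le z$. So $\pi$ gives a valid run from $z-j\ell'W$.
- The values at $q'$ between iterations of the last climb lie in the class of $y+j\varepsilon$, within $nBW'$ of $y$. If this class is ordinary, it has no stop. Otherwise it contains $y$, and a stop among these values would make $z$ an anchor.

The run is tight by (∗∗). Its prefix with path $\gamma^{N-j\ell'}\pi$ contradicts the minimality of $N$. Hence $N<nB$, and $|\gamma^N\pi|\le n^2B+H\le2H$. ∎

A *move* from $c$ is a non-empty run in $\mathcal R_c$ that ends in $t$, or a non-empty run in $\mathcal R_c$ that ends in $Q_+\setminus\{t\}$, followed by a valid climb to a critical configuration. Each class contains at most $2H+1$ critical values per anchor, and the validity of a climb is checked against the list of stops. So the moves from $c$ can be listed in polynomial time, with exponents in binary.

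**Corollary 15.** If $0<d(c)<\infty$, then some move from $c$ is tight.

*Proof.* Number the states of $Q_+$ from slowest to fastest by $\operatorname{rank}(q)=1,2,\dots$ Let $q$ be the fastest state reached from $c$ by a tight run of length between $1$ and $2H\cdot\operatorname{rank}(q)$. Such a state exists by Lemma 12. By Lemma 13(1) and (∗∗), the run can be taken from $\mathcal R_c$.

If $q=t$, we are done. Otherwise apply Proposition 14 at the end of the run. Its second alternative contradicts the choice of $q$, and its first alternative gives a tight move. ∎

There can be exponentially many critical configurations. A final use of Theorem 9 shows that only polynomially many need to be explored.

**Theorem 16.** The Shortest Run Problem for 1-VASS with disequality tests is solvable in polynomial time. If the distance is finite, the algorithm returns a shortest valid run as a path
$$\pi_1\,\gamma_{q_1}^{N_1}\cdots\pi_m\,\gamma_{q_m}^{N_m}\,\pi_{m+1},$$
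with the $\pi_i$ and $\gamma_{q_i}$ listed explicitly and the $N_i$ in binary. In particular, coverability within $L$ steps is in P for $L$ in binary.

*Proof.* Let $c_0$ be the initial configuration, and assume that its state is not $t$. We run Dijkstra's algorithm on moves, with pruning.

A *label* $(c,\tau)$ records a valid run of length $\tau$ from $c_0$ to $c$. To *expand* it, extend the run by each move from $c$. Extensions that end in $t$ are recorded as solutions, and the others enter a queue as labels. For $q\in Q_+$, the *cell* of $(q,z)$ is the pair $(q,\lfloor z/W_q\rfloor)$. A label at such a state is *free* if the class of its value contains no stop.

First expand $(c_0,0)$. Then repeatedly remove from the queue a label $((q,z),\tau)$ with least $\tau$, breaking ties by largest $z$. Expand it, unless

1. a label with the same configuration has been expanded, or
2. $2P+1$ free labels $((q,z_i),\tau_i)$ in the same cell have been expanded, each with $z_i>z$ or $\tau_i+n<\tau$.

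When the queue is empty, return the shortest solution, or $\infty$ if there is none.

*Running time.* Queued configurations are critical, so they occupy at most $2H+2$ cells per anchor. Consider one cell. By rule 1, at most $\kappa$ labels that are not free are expanded in it.

Moves have positive length, so labels are removed in order of $\tau$, and labels with equal $\tau$ in non-increasing order of value. By the two rules, at most $2P+1$ free labels of the cell are expanded for each $\tau$. Once $2P+1$ free labels have been expanded, the last with length $\tau_0$, no label of the cell with $\tau>\tau_0+n$ is expanded.

Thus each cell accounts for at most $\kappa+(n+2)(2P+1)$ expansions. Critical values have polynomially many bits, and every recorded run consists of polynomially many moves. So the algorithm takes polynomial time.

*Correctness.* Every solution is a valid run, so we may assume that $T=d(c_0)$ is finite. Every label satisfies $\tau+d(c)\ge T$. Call it *optimal* if equality holds. We show that whenever an optimal label $((q,z),\tau)$ is discarded, an optimal label with the same $\tau$ has been expanded.

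For rule 1 this is immediate. For rule 2, put $z_i'=z_i$ if $z_i>z$, and $z_i'=z_i+W_q$ otherwise. These $2P+1$ values exceed $z$ and lie in distinct classes. By Theorem 9, some $z_i'$ lies in $O(q,z)$, so $d(q,z_i')\le T-\tau$. If $z_i'\neq z_i$, one climb from the free label reaches $(q,z_i')$ after at most $\tau_i+n<\tau$ steps in total, which contradicts $T=d(c_0)$. Hence $z_i'=z_i$. Since $\tau_i\le\tau$, we conclude that $\tau_i=\tau$ and that this label is optimal.

Now take an expanded optimal label with the largest $\tau$. One exists, because $(c_0,0)$ is optimal. By Corollary 15 it has a tight move. If that move did not end in $t$, it would produce an optimal label of greater length, and some optimal label of that length would be expanded. So the move ends in $t$ and gives a solution of length $T$. ∎

Theorem 16 also computes the largest value with which a given state can be reached by a valid run of at most $L$ steps. Append a transition of weight $-b$ to a new target and use binary search on $b$. Positive transition durations given in unary are handled by subdividing transitions.

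## 4 Longest Runs in 1-VASS

We now reverse the inequality and drop the normalisation of $t$. The *Long Run Problem* asks, given $\mathcal V$, a configuration $c$, a state $t$ and $L$ in binary, whether some valid run of length at least $L$ leads from $c$ to $t$.

**Theorem 17.** The Long Run Problem is in P when $F=\emptyset$ and is NP-hard when $|F|=1$. The hardness also holds for runs of length exactly $L$.

*Proof.* For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $b$. Use the transitions
$$(s_{i-1},0,s_i),\quad(s_{i-1},-a_i,s_i)\quad(1\le i\le m),\qquad(s_m,1,s_m),\qquad(s_m,0,t).$$
Forbid $(s_m,b+1)$ and start in $(s_0,b)$. A valid run subtracts a subset sum $a\le b$ and can then take the self-loop at most $a$ times. So a valid run to $t$ of length at least $m+b+1$ exists if and only if $b$ is a subset sum. Any such run has length exactly $m+b+1$.

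Now let $F=\emptyset$. Let $\lambda_T(q)\in\mathbb N\cup\{\infty\}$ be the least $x$ such that a run of length at least $T$ leads from $(q,x)$ to $t$. It suffices to compute $\lambda_L$. The finite entries of $\lambda_0$ are at most $|Q|$ times the largest absolute weight, so Theorem 16 and binary search give $\lambda_0$. The sequence $(\lambda_T)$ is non-decreasing, and
$$\lambda_{T+1}=\max(0,\Psi(\lambda_T)),\qquad\text{where }\Psi(v)(q)=\min_{(q,w,q')\in\Delta}\bigl(v(q')-w\bigr).$$

Suppose that $\lambda_T$ is known, and let $Z$ be the set of states where it is zero. Let $\Psi_Z$ be the map that sets the coordinates in $Z$ to zero and agrees with $\Psi$ elsewhere. Put $v_j=\Psi_Z^j(\lambda_T)$. The map $\Psi_Z$ is monotone and $v_1\ge v_0$, so $(v_j)$ is non-decreasing. After adding a constant coordinate, $\Psi_Z$ is a min-plus matrix. Hence $v_j$ is computable in polynomial time by repeated squaring.

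Use binary search to find the least $j<L-T$ such that $\Psi(v_j)$ is positive somewhere on $Z$. If there is none, then $\lambda_L=v_{L-T}$. Otherwise $\lambda_{T+j}=v_j$, and the zero set of $\lambda_{T+j+1}$ is a proper subset of $Z$. So at most $|Q|+1$ rounds yield $\lambda_L$. ∎

## 5 Conclusion

Shortest covering runs in 1-VASS with disequality tests are computable in polynomial time, whereas one test makes the Long Run Problem NP-hard. We have not optimised the polynomials, and their degrees are large. We leave open whether the Long Run Problem is in NP. We also leave open whether Theorem 16 extends to targets that exclude residue classes modulo a binary number, as [2, Proposition 18] allows for unary deadlines.

## A Proof of Lemma 4

The set $W_q\mathbb Z$ covers $y=0$. Let $(q,y)$ be minimal with $y>0$, and put $T=D(q,y)>0$. Let $T_0$ be the largest of the numbers $D(r,0)$, for $r\in Q$, that is smaller than $T$. It exists because $D(t,0)=0$. The set
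$$Q'=\{r:D(r,0)>T_0\}=\{r:D(r,0)\ge T\}$$
depends only on $T_0$.

Take a run of length $T$ from $(q,y)$ to $t$. Let $\pi$ be the path of its first $T-T_0$ steps, ending in $(r,z)$. Every earlier configuration has $D>T_0$, so its state is in $Q'$. By the choice of $T_0$ and since $y>0$, none of them has value zero. By (∗), $(r,z)$ is minimal. Thus $z$ is determined by $r$ and $T_0$.

> **Claim.** Let $\pi'$ be a path from $q$ to $r$ of length $T-T_0$. Suppose that some least-weight prefix of $\pi'$ ends in $Q'$ or is the whole path. Then $\operatorname{weight}(\pi')\le z-y$.

Suppose not. Following $\pi'$ from the value $y-1$ then ends at a value of at least $z$. If no value on the way is negative, then $D(q,y-1)\le T$, contradicting minimality. Otherwise the given prefix ends at a negative value. It is therefore neither empty nor the whole path, and it ends in some $r'\in Q'$. The rest of $\pi'$ lifts to a run from $(r',0)$ that ends above $z$. This gives $D(r',0)<T$, contradicting $r'\in Q'$. The claim is proved.

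Let $p$ be the fastest state of $Q_+$ at which a transition of $\pi$ starts. Since $q$ is a candidate, $\mu_p\ge\mu_q$. Call a path from $q$ to $r$ *admissible* if all its transitions start in $Q'$ and at least one starts in $p$.

Write $\pi=\alpha\beta\delta$, where $\alpha$ ends in $p$ and $\delta$ is the last transition. Using Lemma 2(3), delete cycles of length divisible by $\ell_p$ from $\alpha$ and from $\beta$, until both are shorter than $n^2$. If the deleted length is $N\ell_p$, then the deleted weight is at most $NW_p$, by Lemma 2(1). What remains is an admissible path of some length $h<2n^2$ and of weight at least $z-y-NW_p$.

Let $\omega$ be the largest weight of an admissible path of length $h$. Then $\omega+NW_p\ge z-y$. Insert $\gamma_p^N$ at a visit to $p$ in a path attaining $\omega$. Since $\gamma_p$ has drop zero, the result satisfies the hypothesis of the claim. Hence $\omega+NW_p=z-y$, and
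$$y\in z-\omega+W_p\mathbb Z .$$
For fixed $q$, this set is determined by $(T_0,r,p,h)$, for which there are at most $2n^5$ choices. ∎

## B Proof of Lemma 6

For Item 1, if the $K+1$ terms are pairwise incongruent modulo $W$, then one of them avoids $A$. Otherwise they cover a full period of the progression modulo $W$, so one of them is congruent to $x'$.

For Item 2, consider runs from $c$ to $q'$ that have no internal state in $Q_+$ and whose final value is at least $x'$ and outside $A$. Take a shortest one. By Lemma 2(1), a cycle between two internal positions has non-positive weight. Deleting it leaves a run and does not decrease the final value.

Suppose that a state occurs at $K+2$ internal positions. By minimality, deleting the cycle between the first occurrence and any later one puts the final value in $A$. Two of these $K+1$ final values are congruent modulo $W$. The cycle between the corresponding two occurrences then has weight divisible by $W$, and deleting it contradicts minimality. So there are at most $n(K+1)$ internal positions. ∎

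## C Proof of Lemma 11

If some $\varepsilon_i$ is zero, take $j=i$. Otherwise the sums $s_j=\varepsilon_1+\dots+\varepsilon_j$, for $1\le j\le B$, are strictly increasing. If they meet $2P+1$ residue classes, then some $x+s_j$ avoids all removed classes and points.

If they do not, then some class contains $P+2$ of them, because $B>2P(P+1)$. Subtracting the least of these from the others gives $P+1$ distinct positive multiples of the modulus, each of the form $\varepsilon_i+\dots+\varepsilon_j$. The class of $x$ was not removed, so adding one of them to $x$ gives an element of $O$. ∎

## D Proof of Lemma 12

The argument is similar to that for [2, Proposition 17]. Consider a maximal stretch of the run with states outside $Q_+$, and let $(q',x')$ be the configuration that follows it. Let $A$ be the union of the exceptional classes of $q'$ that do not contain $x'$. All classes below are modulo $W_{q'}$.

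Fix a state $p$. Its values along the stretch strictly decrease, by Lemma 2(1) and because no configuration repeats. Take a visit $(p,z)$ in the stretch, and let $\sigma$ be the path given by Lemma 6(2) for the run from $(p,z)$ to $(q',x')$.

From an earlier visit $(p,z')$ in the stretch, $\sigma$ lifts to a run that ends above $x'$. This run cannot both be valid and end in $O(q',x')$, since that would give a shorter valid run to $t$. Put $\Gamma_1=P+k(\nu+1)$. By the count of holes in the proof of Theorem 9, all but at most $\Gamma_1$ of the earlier values $z'$ lie in $A-\operatorname{weight}(\sigma)$. This set consists of at most $K$ classes and does not contain $z$.

Applying this to the last visit in a given class shows that each class has at most $\Gamma_1+1$ visits. Applying it to the last visit overall then bounds the number of visits to $p$ by $(K+1)(\Gamma_1+1)$. So $\Gamma=n(K+1)(\Gamma_1+1)+1$ suffices. ∎

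## E Proof of Lemma 13

We treat each final state $q'\in Q_+$ separately and take the union of the results. Classes are modulo $W_{q'}$.

We use a variant of the pruning rule in the proof of [2, Proposition 18]. Fix $r\ge1$. An element $y$ of a finite set $X\subseteq\mathbb Z$ is *redundant* if $X$ has $r+1$ larger elements in the class of $y$, or larger elements in $2r+1$ distinct classes. Let $\operatorname{core}(X)$ be the set of the other elements. It has three properties.

**(a)** $|\operatorname{core}(X)|\le(2r+1)(r+1)$. The core has at most $r+1$ elements in each class. Considering its least element shows that it meets at most $2r+1$ classes.

**(b)** An $r$-punctured ray that meets $X$ also meets $\operatorname{core}(X)$. Indeed, the largest common element is not redundant.

**(c)** If $\operatorname{core}(X)\subseteq Y\subseteq X$, then $\operatorname{core}(Y)=\operatorname{core}(X)$. It suffices to show that the redundancy of any $y\in X$ is witnessed within the core. If the elements above $y$ meet at least $2r+1$ classes, use the $2r+1$ largest class maxima. Otherwise use the $r+1$ largest elements of the class of $y$.

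*Item 1.* Take $r=P+k(2nH+1)$. Explore the valid runs from $c$ for $2nH$ steps. After each step and at each state, keep only the core of the values obtained, with one run for each value. Let $\mathcal R_c$ consist of all runs kept at any step. By (a), this takes polynomial time.

Fix a valid run of length at most $2nH$ into an objective. For each of its suffixes, consider the starting values from which the path of that suffix gives a valid run into the objective. They form an $r$-punctured ray. By (b) and induction along the run, this ray contains a value kept at the corresponding step and state. The empty suffix gives the required run.

*Item 2.* Take $r=P$, so that cores have at most $B$ elements. Let $X_{L,p}(x)$ be the set of weights of paths from $q$ to $p$ with length $L$ and drop at most $x$. This set grows with $x$. Call a path $\pi$ from $q$ to $p$ *essential* if
$$\operatorname{weight}(\pi)\in\operatorname{core}\bigl(X_{|\pi|,p}(\operatorname{drop}(\pi))\bigr).$$
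Every path of length $L$ from $q$ to $p$ with drop at most $x$ and weight in $\operatorname{core}(X_{L,p}(x))$ is essential.

The *profile* of a path consists of its length, final state, drop and weight. By (b), it suffices to let $\Pi_q$ contain one essential path to $q'$ for each profile of length at most $H$ that has one. We bound the number of profiles of essential paths, and then show how to compute them.

Let $\pi$ be essential with drop $x$, and let $\pi_1$ be a prefix that ends in $p_1$. Then
$$\operatorname{weight}(\pi_1)\in\operatorname{core}\bigl(X_{|\pi_1|,p_1}(x)\bigr). \tag{2}$$
Otherwise, append the rest of $\pi$ to the heavier paths that witness redundancy. The resulting paths still have drop at most $x$, and they make the weight of $\pi$ redundant. In particular, prefixes of essential paths are essential.

Applying (2) to a least-weight prefix shows that $-x$ belongs to one of the sets
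$$Z_{L,p}=\{-x':x'\in\mathbb N,\ -x'\in\operatorname{core}(X_{L,p}(x'))\}$$
with $L\le|\pi|$. For $-x'\in Z_{L,p}$, all larger elements of $Z_{L,p}$ lie in $X_{L,p}(x')$. So no element is redundant in $Z_{L,p}$, and $|Z_{L,p}|\le B$. Hence essential paths of length at most $H$ have at most $(H+1)nB$ different drops. For each length, final state and drop, they have at most $B$ different weights.

We compute the representatives by increasing length. Extend each stored path of length $L$ by one transition in all possible ways, and call the results *candidates*. Every essential path of length $L+1$ has the profile of a candidate. Thus the weights of the candidates that end in $p$ and have drop at most $x$ form a set lying between $\operatorname{core}(X_{L+1,p}(x))$ and $X_{L+1,p}(x)$. By (c), this set has the same core as $X_{L+1,p}(x)$. We can therefore test in polynomial time which candidates are essential, and store one for each profile. ∎
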